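# Single Letter Reliability Function of the Binary State Symmetric Channel above the Critical Rate, and a Feedback Gain Just Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best error probability of block codes for the Binary State Symmetric Channel (BSSC), whose state is determined by the input and the previous output. We assume that the channel is neither useless nor noiseless, that the initial state is known, and that there is no transmission cost. At rates strictly between the critical rate and capacity, we determine the best error probability without feedback up to constant factors. Its exponent is a single letter sphere packing exponent, which feedback does not improve. It is attained by drawing codewords from a binary Markov chain observed through a binary symmetric channel. We then prove a lower bound which shows that this range cannot be enlarged: at every positive rate below the critical rate, codes without feedback fall strictly short of the sphere packing exponent. Consequently, feedback strictly increases the reliability function on an interval of rates ending at the critical rate. If a transition probability is zero, it does so at every positive rate below the critical rate.

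## I. Introduction

For a Discrete Memoryless Channel (DMC) $W$ of capacity $C$, Gallager [1] and Shannon, Gallager and Berlekamp [2] described the decay of the best error probability through the single letter expressions

$$
F(\rho,p)=\sum_z\Big(\sum_s p(s)W(z|s)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_0(\rho)=-\log\min_pF(\rho,p),\tag{1}
$$

$$
E_{sp}(R)=\sup_{\rho>0}\{E_0(\rho)-\rho R\}.\tag{2}
$$

The sphere packing exponent $E_{sp}(R)$ is the optimal exponent between the critical rate $R_{cr}$ and $C$. It remains an upper bound when feedback is available [3]. On this range, therefore, feedback does not improve the exponent of a DMC.

For channels with memory, the corresponding expressions are in general multi-letter. Kourtellaris, Charalambous and Tzortzis [4] studied channels with memory on the previous output whose feedback capacity is nevertheless a single letter expression. Their main example is the BSSC$(\alpha,\beta)$, with binary inputs $A_i$ and outputs $B_i$. Put $S_i=A_i\oplus B_{i-1}$ and $Z_i=B_i\oplus B_{i-1}$. Given the current input and the past, $Z_i$ has law $W(\cdot|S_i)$, where

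$$
W(0|0)=\alpha,\qquad W(1|1)=\beta.\tag{3}
$$

From now on $W$ denotes this matrix, and $C$, $E_0$, $E_{sp}$ refer to it. It is shown in [4, Section IV-A] that codes *with feedback* attain the exponent

$$
\max_{0\le\rho\le1}\{-\log F(\rho,p_C)-\rho R\},\tag{4}
$$

where $p_C$ achieves the capacity of $W$.

An encoder with feedback can choose $S_i$, and so it sees the DMC $W$. An encoder without feedback cannot. Our objective is to find exactly the rates at which it still attains the single letter exponent (2).

### A. Main Results and Methodology

Consider any BSSC with $0<C<\log 2$, with known initial state and no cost constraint. We show that $E_0$ is strictly concave, so each $R\in(0,C)$ equals $E_0'(\rho_R)$ for a unique $\rho_R>0$, and $R_{cr}=E_0'(1)$. The results are the following.

**(a)** For $R_{cr}<R<C$, the best error probability without feedback is

$$
\Theta\big(n^{-(1+\rho_R)/2}e^{-nE_{sp}(R)}\big).
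$$

Feedback does not improve the exponent for $R_{cr}\le R<C$ (Theorem III.2). On this range, (4) is thus replaced by the exact exponent, and feedback is not needed.

**(b)** For $0<R<R_{cr}$, the exponent without feedback is strictly smaller than $E_{sp}(R)$ (Theorem IV.1).

**(c)** Feedback strictly increases the exponent on an interval $(R_1,R_{cr})$. If a transition probability is zero, then $R_1=0$ (Theorem IV.2).

For (a), we tilt the channel and obtain another BSSC. We then construct an input without feedback under which the tilted channel has the same Markov output as under the optimal input with feedback.

For (b), we take an output word that is typical for two codewords and complement a small fraction of its letters. A count of the resulting errors gives a gain governed by a moment of order $(1+\rho_R)/2$ of a nonconstant variable with mean one. This moment exceeds one exactly when $R<R_{cr}$.

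### B. Relation to the Literature

The BSSC is the POST$(a,b)$ channel of Permuter, Asnani and Weissman [5], who proved that feedback does not increase its capacity. The idea of reproducing the optimal output law without feedback is theirs. Zhang, Chen and Wang [6] extended the capacity result to approximately memoryless surjective POST channels. These results do not address error exponents. Multi-letter random coding exponents for finite state channels are given in [1, Section 5.9] and [7].

For the binary symmetric channel, which is the case $\alpha=\beta$, the order in (a) is due to Elias [8]. Altuğ and Wagner refined the random coding bound for DMCs [9] and found the exact order for symmetric DMCs [10]. Our achievability calculation follows [9], [11], starting from the bound of [12]. The matching converse uses Augustin's averaging over tilted output laws, as presented in [3].

Below the critical rate, the straight line bound of [2] improves on sphere packing for DMCs at low rates. For the binary symmetric channel, stronger results follow from distance distributions [13], [14], [15]. Our proof of (b) uses no distance distribution. It borrows Elias's idea of examining the codewords around one output, and a symmetrization that goes back to Berlekamp (see [2]) and Komlós [16].

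Feedback codes that attain the sphere packing exponent below the critical rate go back to Zigangirov [17] and D'yachkov [18]. Zong [19] recently characterized the feedback reliability function of DMCs through limiting procedures. We claim no novelty for the statement of Lemma IV.1, which is of this kind, and include a short proof of the form we need.

Section II contains definitions and preliminary results. Sections III and IV treat the rates above and below $R_{cr}$, and Section V concludes. The longer proofs are in the appendices.

## II. Formulation & Preliminary Results

### A. Notation and Definitions

Logarithms are natural. The initial output $B_0$ is known to the encoder and the decoder, and by symmetry we take $B_0=0$. For $a,b\in\{0,1\}^n$, a binary channel $V$, and a law $Q$ on $\{0,1\}$, write

$$
V_n(b|a)=\prod_{i=1}^nV(b_i\oplus b_{i-1}\,|\,a_i\oplus b_{i-1}),\qquad Q_n(b)=\prod_{i=1}^nQ(b_i\oplus b_{i-1}).
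$$

The BSSC is $W_n$. The letters $K$ and $\kappa$ denote positive constants that do not depend on $n$ or on the code. They may change from line to line.

**Definition II.1** (Reliability functions). Let $P^{noFB}(n,R)$ be the least average error probability of a code of length $n$ with $M=\lceil e^{nR}\rceil$ equiprobable messages, whose inputs depend only on the message. Let $P^{FB}(n,R)$ be the same quantity when $A_i$ may also depend on $B^{i-1}$. Put

$$
E^{noFB}(R)=\limsup_{n\to\infty}-\tfrac1n\log P^{noFB}(n,R),
$$

and define $E^{FB}(R)$ likewise.

**Assumptions II.1** (Nondegenerate channel). Throughout, $\alpha+\beta\ne1$ and $(\alpha,\beta)\notin\{(0,0),(1,1)\}$. Equivalently, $0<C<\log2$.

Complementing all inputs maps $(\alpha,\beta)$ to $(1-\beta,1-\alpha)$. Complementing the inputs and outputs at odd times exchanges $\alpha$ and $\beta$. In the proofs we may therefore take

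$$
\alpha+\beta>1,\qquad \alpha\ge\beta,\qquad 0<\beta<1.\tag{5}
$$

Then $W(1|0)=1-\alpha$ is the only entry that can vanish.

### B. The Tilted Channel & Its Properties

Fix $\rho>0$. The function $F(\rho,\cdot)$ equals $1$ at both point masses and has a positive second derivative between them. Its minimizer $p$ is therefore unique and positive. By the implicit function theorem, $p$ is analytic in $\rho$. Define

$$
h(z)=\sum_sp(s)W(z|s)^{\frac1{1+\rho}},\qquad Q(z)=e^{E_0(\rho)}h(z)^{1+\rho},\qquad V(z|s)=e^{E_0(\rho)}W(z|s)^{\frac1{1+\rho}}h(z)^\rho .
$$

We usually suppress the dependence on $\rho$.

Stationarity of $p$ says that the two rows of $V$ have the same sum. Also $\sum_sp(s)V(z|s)=Q(z)$, and $Q$ is a probability law. Hence $V$ is a channel. Put $\imath(s,z)=\log\frac{V(z|s)}{Q(z)}$ and $\imath_n(a,b)=\log\frac{V_n(b|a)}{Q_n(b)}$. Substitution gives

$$
W=e^{-E_0(\rho)}Ve^{\rho\imath},\qquad W_n=e^{-nE_0(\rho)}V_ne^{\rho\imath_n},\tag{6}
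$$

and hence

$$
D\big(V(\cdot|s)\|W(\cdot|s)\big)=E_0(\rho)-\rho D\big(V(\cdot|s)\|Q\big),\qquad s=0,1.\tag{7}
$$

We describe the tilted channel by

$$
d=V(0|0)-V(0|1),\quad g=V(0|0)+V(0|1)-1,\quad m=p(0)-p(1),\quad r=Q(0)-Q(1).
$$

These satisfy $d>0$, $d+|g|\le1$ and $r=dm+g$. With $\tilde A_i=(-1)^{A_i}$ and $\tilde B_i=(-1)^{B_i}$, the channel $V_n$ is specified by

$$
\mathbf E[\tilde B_i\,|\,A^i,B^{i-1}]=d\tilde A_i+g\tilde B_{i-1}.\tag{8}
$$

**Lemma II.1** (Bias of the optimal input, and concavity). For every $\rho>0$ the following hold.

(a) There is a number $\theta$ in the closed interval between $0$ and $1-\rho$ such that

$$
m(1-r^2)=\theta\,d\,r\,(1-m^2).\tag{9}
$$

(b) $E_0''(\rho)<0$.

*Proof.* See Appendix A. ∎

We have $0<E_0(\rho)\le-\log(1-\beta)$, and $E_0(\rho)/\rho\to C$ as $\rho\downarrow0$ [1]. Thus $E_0'$ decreases strictly from $C$ to $0$. For $0<R<C$, the supremum in (2) is positive and is attained only at $\rho_R$. Moreover, $\rho_R>1$ if and only if $R<R_{cr}$.

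Given $R$, we fix an interval $\Omega=[\rho_-,\rho_+]$ such that

$$
0<\rho_-<\rho_R<\rho_+,\qquad E_0(\rho_-)<E_{sp}(R),\qquad E_0(\rho_+)<\rho_+R.\tag{10}
$$

**Lemma II.2** (Uniform mixing). Let $B^n$ have law $V_n(\cdot|a)$, and let each $f_i$ be a function of $(B_{i-1},B_i,B_{i+1})$ with $|f_i|\le1$. Uniformly in $n$, $a$ and $\rho\in\Omega$, we have $\operatorname{Var}\sum_if_i\le Kn$, and each $\mathbf Ef_i$ is $K$-Lipschitz in $\rho$.

*Proof.* The output is a Markov chain, and (8) gives

$$
\mathbf E[\tilde B_j|B^i]=g^{j-i}\tilde B_i+d\sum_{l=i+1}^jg^{j-l}\tilde a_l .
$$

On $\Omega$, $|g|$ is bounded away from $1$. The conditional mean of $f_j$ given $B^{j-1}$ is affine in $\tilde B_{j-1}$, with coefficients that are bounded and Lipschitz in $\rho$. So the covariances decay geometrically. The case $i=0$ shows that $\mathbf E\tilde B_j$ has a bounded derivative in $\rho$, which gives the second claim. ∎

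### C. Feedback Versus No Feedback

We use the following result of Nakiboğlu, which completes an argument of Augustin.

**Theorem II.1** (Sphere packing with feedback [3, Theorem 1]). For a DMC and a rate $R$ with $\lim_{\rho\to\infty}E_0(\rho)/\rho<R<C$, every feedback code of sufficiently large length $n$ with $\lceil e^{nR}\rceil$ messages has average error probability at least $\exp\{-n[E_{sp}(R-\delta_n)+\delta_n]\}$, where $\delta_n=2n^{-1/3}\log n$.

Feedback codes for the BSSC correspond one to one to feedback codes for $W$, with inputs $S_i$ and outputs $Z_i$. Since $E_0$ is bounded,

$$
E^{noFB}(R)\le E^{FB}(R)\le E_{sp}(R),\qquad 0<R<C.\tag{11}
$$

## III. The BSSC above the Critical Rate

### A. An Input Distribution without Feedback

Let $0<\rho\le1$, take $\theta$ from Lemma II.1, and put

$$
\eta=\sqrt{m^2+\theta(1-m^2)},\qquad \phi=\frac{\eta d}{1-gr}.
$$

Since $0\le\theta<1$ and $1-gr\ge d$, both numbers lie in $[0,1)$.

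**Theorem III.1** (A hidden Markov input with Markov output). Let $0<\rho\le1$. Let $U_0,U_1,\dots$ be a Markov chain on $\{\pm1\}$ with $\mathbf EU_0=\phi$ and $\mathbf E[U_i|U_{i-1}]=rU_{i-1}$. Let $N_1,N_2,\dots$ be independent signs of mean $\eta$, independent of the chain. Let $P$ be the law of the input $\tilde A_i=U_iN_i$. Then for every $n$ and $b$,

$$
\sum_aP(a)V_n(b|a)=Q_n(b).\tag{12}
$$

*Proof.* By (9) and $r=dm+g$,

$$
\eta^2dr=m^2dr+m(1-r^2)=m(1-gr).
$$

Hence $\eta\phi r=m$. By definition, $d\eta+gr\phi=\phi$.

We show by induction that $\mathbf E[U_i|B^i]=\phi\tilde B_i$. This holds for $i=0$. If it holds for $i-1$, then (8) gives

$$
\begin{aligned}
\mathbf E[U_i|B^{i-1}]&=r\phi\tilde B_{i-1},\\
\mathbf E[\tilde B_i|B^{i-1}]&=(d\eta r\phi+g)\tilde B_{i-1}=r\tilde B_{i-1},\\
\mathbf E[U_i\tilde B_i|B^{i-1}]&=d\eta+gr\phi=\phi .
\end{aligned}
$$

So, given $B^{i-1}$, the variable $U_i-\phi\tilde B_i$ is orthogonal to $1$ and to $\tilde B_i$. These span the functions of $B_i$, which completes the induction. The middle identity, for all $i$, is (12). ∎

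**Remark III.1** (Relation to earlier inputs). The first order Markov input of [4, Theorem IV.3] is constructed to match the law of $A_i$ given $B_{i-1}$. Identity (12) requires matching the law given the whole output past, and we do not use that theorem. For $\alpha=1$, it was already observed in [5] that the capacity achieving input is not Markov.

### B. Exact Order of the Error Probability

**Theorem III.2** (Optimal error probability above the critical rate). Under Assumptions II.1 the following hold.

(a) For $R_{cr}\le R<C$, we have $E^{noFB}(R)=E^{FB}(R)=E_{sp}(R)$.

(b) For $R_{cr}<R<C$, there are $\kappa,K>0$, depending on $\alpha,\beta,R$, such that for all large $n$,

$$
\kappa\,n^{-\frac{1+\rho_R}2}e^{-nE_{sp}(R)}\le P^{noFB}(n,R)\le K\,n^{-\frac{1+\rho_R}2}e^{-nE_{sp}(R)}.\tag{13}
$$

*Proof.* Put $\rho=\rho_R$ and draw the codewords independently from $P$. Expectations below refer to the joint law $P(a)V_n(b|a)$. By (12),

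$$
G(b,t):=\sum_aP(a)\mathbf 1\{\imath_n(a,b)\ge t\}=\mathbf E\big[e^{-\imath_n}\mathbf 1\{\imath_n\ge t\}\,\big|\,B^n=b\big]\le e^{-t}.\tag{14}
$$

By (6), maximum likelihood decoding maximizes $\imath_n$. Apply the union bound given the transmitted word and the output, and then use (6). This gives

$$
P^{noFB}(n,R)\le e^{-nE_0(\rho)}\,\mathbf E\big[e^{\rho\imath_n}\min\{1,MG(B^n,\imath_n)\}\big].\tag{15}
$$

(a) Since $\rho\le1$, the variable inside the expectation is at most $M^\rho$ by (14). Together with (11), this proves (a).

(b) Call $b$ good if at least $nQ(0)/2$ indices have $z_i=0$. By (12) and Hoeffding's inequality, the other outputs contribute at most $M^\rho e^{-\kappa n}$ to the expectation in (15).

Given $U^n$ and $B^n$, the inputs $A_i$ are independent. If $Z_i=0$, each value of $A_i$ has conditional probability at least $(1-\eta)V(0|1)/2>0$. The two corresponding values of $\imath(S_i,0)$ are distinct. For good $b$, the variable $\imath_n$ is therefore conditionally a sum of independent bounded terms, with variance at least $\kappa n$. The Berry–Esseen theorem, followed by averaging over $U^n$, gives

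$$
\mathbf P(t\le\imath_n\le t+1\,|\,B^n=b)\le K/\sqrt n\qquad\text{for all }t.\tag{16}
$$

Summing over unit intervals in (14) yields $G(b,t)\le Ke^{-t}/\sqrt n$. Define $t_*$ by $e^{t_*}=KM/\sqrt n$. For good $b$, the variable in (15) is at most

$$
e^{\rho t_*}\min\{e^{\rho(\imath_n-t_*)},e^{-(1-\rho)(\imath_n-t_*)}\}.
$$

Since $0<\rho<1$, a second use of (16) bounds its conditional mean by $Ke^{\rho t_*}/\sqrt n$. This gives the upper bound in (13). The lower bound is proved in Appendix B. ∎

## IV. The BSSC below the Critical Rate

### A. Without Feedback

The next theorem shows that the range of rates in Theorem III.2(a) is the largest possible, for every nondegenerate BSSC.

**Theorem IV.1** (The sphere packing exponent is not attained). Under Assumptions II.1, for every $0<R<R_{cr}$,

$$
E^{noFB}(R)<E_{sp}(R).
$$

*Proof.* See Appendix C. ∎

### B. With Feedback

**Lemma IV.1** (Feedback codes for $\rho>1$). There is $\rho_1>1$ with the following property. For all $1<\rho<\rho_1$, all $n$ and all $M\ge2$, some feedback code with $M$ messages has average error probability at most $(M-1)^\rho e^{-nE_0(\rho)}$. If $W$ has a zero entry, one may take $\rho_1=\infty$.

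*Proof.* See Appendix D. ∎

**Theorem IV.2** (The feedback threshold). Under Assumptions II.1 there is $R_1\in[0,R_{cr})$ such that

$$
\begin{aligned}
E^{noFB}(R)&<E^{FB}(R)=E_{sp}(R),\qquad R_1<R<R_{cr},\\
E^{noFB}(R)&=E^{FB}(R)=E_{sp}(R),\qquad R_{cr}\le R<C.
\end{aligned}
$$

If a transition probability of the channel is zero, one may take $R_1=0$.

*Proof.* Take $R_1=E_0'(\rho_1)$, with $R_1=0$ when $\rho_1=\infty$. For $R_1<R<R_{cr}$, Lemma IV.1 at $\rho=\rho_R$ and (11) give $E^{FB}(R)=E_{sp}(R)$. Now apply Theorems III.2 and IV.1. ∎

### C. A Special Case: $\alpha=1$, $\beta=0.5$

This example of [4] has $C\approx0.3219$ bits. At $\rho=1$ the law $p$ is uniform, $V(0|1)=1/\sqrt2$ and $Q(0)=(2+\sqrt2)/4$. With $H$ the binary entropy function,

$$
R_{cr}=H\Big(\frac{2+\sqrt2}4\Big)-\frac12H\Big(\frac1{\sqrt2}\Big)\approx0.1647\text{ bits}.
$$

For $0<R<C$, feedback increases the reliability function of this channel if and only if $R<R_{cr}$.

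## V. Conclusions

For a nondegenerate BSSC without feedback and $0<R<C$, the single letter sphere packing exponent is the reliability function if and only if $R\ge R_{cr}$. Strictly above $R_{cr}$, the best error probability is determined up to constant factors. Immediately below $R_{cr}$, feedback gives a strict gain, although it gives none in capacity.

We have not determined the value of $E^{noFB}$ below $R_{cr}$. For channels with positive transition probabilities, our comparison with feedback does not cover the rates $R\le R_1$.

## Appendix A. Proof of Lemma II.1

Let $(S,Z)$ have law $p(s)V(z|s)$. Let $\sigma$ and $\zeta$ be the indicators of $S=0$ and $Z=0$, normalized to mean zero and variance one. Then

$$
c:=\mathbf E\sigma\zeta=d\sqrt{\frac{p(0)p(1)}{Q(0)Q(1)}},\qquad
\gamma_\sigma:=\mathbf E\sigma^3=\frac{-m}{\sqrt{p(0)p(1)}},\qquad
\gamma_\zeta:=\mathbf E\zeta^3=\frac{-r}{\sqrt{Q(0)Q(1)}}.
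$$

The two values of $\sigma$ have sum $\gamma_\sigma$ and product $-1$, and likewise for $\zeta$. Also $V/Q=1+c\sigma\zeta$. We call the four values of $1+c\sigma\zeta$ the nodes. Two of them exceed $1$, two lie in $[0,1)$, and at most one is zero.

Let $\langle f\rangle$ be the third divided difference of $f$ at the nodes, and let $\mathbf E'$ be expectation under $p\times Q$. We claim that

$$
\mathbf E'[\sigma f(1+c\sigma\zeta)]=c^2\big\langle(c\gamma_\zeta+\gamma_\sigma(x-1))f(x)\big\rangle.\tag{17}
$$

For $f=1,\ x-1,\ (x-1)^2,\ (x-1)^3$, both sides equal $0,\ 0,\ c^2\gamma_\sigma,\ c^3\gamma_\zeta(1+\gamma_\sigma^2)$, respectively. The general case follows by Hermite interpolation at the nodes. The identity also holds with $\sigma$ and $\zeta$ exchanged.

By the Hermite–Genocchi formula, $\langle f\rangle=\frac16\mathbf Ef'''(\xi)$, where $\xi$ is a uniformly random convex combination of the nodes. We apply this only when $f'''$ is a multiple of a power of $x$, so a zero node is covered by monotone convergence.

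**Proof of (a).** We first show that

$$
\rho\,\mathbf E\xi^{\rho-2}\le(\rho+2)\,\mathbf E\xi^{\rho-1}.\tag{18}
$$

Group the two lower nodes and the two upper nodes. Then $\xi=(1-\tau)x_-+\tau x_+$ with $0\le x_-<1<x_+$, where $\tau$ has density $6\tau(1-\tau)$ and is independent of $(x_-,x_+)$. So it suffices to prove

$$
\int_0^{x_+}\Big(1-\frac{x_-}x\Big)^{\!+}\,(x_+-x)\,x^{\rho-1}\big((\rho+2)x-\rho\big)\,dx\ge0 .
$$

The first factor is nonnegative and nondecreasing. The rest of the integrand changes sign once, from negative to positive, and its integral is $x_+^{\rho+1}(x_+-1)/(\rho+1)>0$. This proves (18).

By (18), the ratio $\lambda=\langle x^{1+\rho}\rangle/\langle x^{2+\rho}\rangle$ lies between $0$ and $(\rho-1)/\rho$. Summing (6) over $z$ shows that $\mathbf E'[(V/Q)^{1+\rho}|S]$ is constant. Hence (17) with $f=x^{1+\rho}$ gives $(c\gamma_\zeta-\gamma_\sigma)\lambda+\gamma_\sigma=0$, that is,

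$$
\gamma_\sigma=\theta c\gamma_\zeta,\qquad\theta=-\frac{\lambda}{1-\lambda}.\tag{19}
$$

This $\theta$ lies between $0$ and $1-\rho$, and (19) is (9).

**Proof of (b).** Put $k=\mathbf E[\sigma\imath]/c$ and $j=\mathbf E[\zeta\imath]$. Since $p$ and $Q$ are probability laws, $\partial_\rho\log Q=u_1\zeta$ and $\partial_\rho\log p=u_2\sigma$ for some numbers $u_1,u_2$. Differentiating (6) on the support of $W$ gives

$$
(1+\rho)\,\partial_\rho\imath=E_0'-\imath-u_1\zeta .
$$

The rows of $V=Qe^{\imath}$ sum to one, so $\mathbf E[u_1\zeta+\partial_\rho\imath\,|\,S]=0$. This yields $E_0'=\mathbf E\imath$ and $k=\rho u_1$. Since $\sum_sp(s)e^{\imath(s,z)}=1$, we also have $\mathbf E[u_2\sigma+\partial_\rho\imath\,|\,Z]=0$. This yields $(1+\rho)cu_2=j+u_1$.

Finally, $E_0''=\mathbf E[(u_2\sigma+u_1\zeta+\partial_\rho\imath)\imath]$, because $\mathbf E\,\partial_\rho\imath=0$. Substitution gives

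$$
-(1+\rho)E_0''=\operatorname{Var}\imath-2kj-\frac{k^2}\rho=\operatorname{Var}(\imath-k\zeta)-\Big(1+\frac1\rho\Big)k^2.\tag{20}
$$

Here $\operatorname{Var}\imath>0$, since $\imath(1,0)<0<\imath(0,0)$.

*Case $\rho\ge1$.* Put $I_1=-\langle x\log x\rangle=\frac16\mathbf E\xi^{-2}$ and $I_2=\langle(x-1)x\log x\rangle=I_1+\frac13\mathbf E\xi^{-1}$. Apply (17) and its exchanged form to $x\log x$, and use (19):

$$
k=c^2\gamma_\zeta(\theta I_2-I_1),\qquad j=c^2\gamma_\zeta(I_2-c^2\theta I_1).
$$

We have $1-\rho\le\theta\le0$ and $0<I_1<I_2$. Hence $kj\le0$ and $|k|\le(1+|\theta|)|j|\le\rho|j|$. So (20) is at least $\operatorname{Var}\imath>0$.

*Case $\rho<1$.* We first show that

$$
\min_sp(s)\ge\rho\max_sp(s).\tag{21}
$$

This is clear if $\gamma_\sigma=0$. Otherwise $\gamma_\sigma$ and $\gamma_\zeta$ have the same sign, by (19). Let $\sigma_*$ and $\zeta_*$ be the largest absolute values of $\sigma$ and $\zeta$. Then $1-c\zeta_*/\sigma_*$ is a node, so $c\zeta_*\le\sigma_*$. Thus $\sigma_*-1/\sigma_*=|\gamma_\sigma|\le\theta\sigma_*$. It follows that $\min p/\max p=\sigma_*^{-2}\ge1-\theta\ge\rho$.

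If $k=0$, then (20) is positive. Otherwise the two divergences $D(V(\cdot|s)\|Q)$ differ by some $\Delta>0$. Let $s$ be the row with the smaller one. Put $\bar p=1-p(s)$ and $v=\operatorname{Var}(\imath|S=s)$. By (6) and (7),

$$
\rho\Delta\le D\big(V(\cdot|s)\|W(\cdot|s)\big)=\log\mathbf E[e^{\rho\imath}|s]-\rho\,\mathbf E[\imath|s].
$$

Tilt row $s$ by $e^{t\imath}$, where $0\le t\le\rho$. The normalizing constant is at least one, and $e^{\imath}\le1/p(s)$. By (21), one probability therefore grows by a factor of at most $(1+1/\rho)^\rho\le2$, while the other decreases. So the tilted variance is at most $2v$. Taylor's formula now gives $\Delta\le\rho v$. In particular $v>0$, so $y=V(0|s)$ lies in $(0,1)$.

With $\Lambda=\imath(s,0)-\imath(s,1)$,

$$
v=y(1-y)\Lambda^2\le4y(1-y)\sinh^2\frac\Lambda2=\frac{(y-Q(0))^2}{Q(0)Q(1)}=\frac{\bar p^2d^2}{Q(0)Q(1)}.
$$

Therefore $k^2=\Delta^2Q(0)Q(1)/d^2\le\rho^2\bar p^2v$. By (21), $(1+1/\rho)k^2\le p(s)v$.

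If $s=1$, then $k>0$, and both $\imath(s,\cdot)$ and $-k\zeta$ decrease with $\zeta$. If $s=0$, then $k<0$, and both increase with $\zeta$. In either case

$$
\operatorname{Var}(\imath-k\zeta)\ge p(s)\operatorname{Var}(\imath-k\zeta\,|\,S=s)>p(s)v .
$$

So (20) is positive. ∎

## Appendix B. Proof of the Lower Bound in Theorem III.2

In this appendix, probabilities and expectations refer to $V_n(\cdot|a)$ for a fixed word $a$.

**Lemma B.1** (Local lower bound). Given $K_1,\delta>0$, there are $L,\kappa>0$ such that the following holds for all large $n$, all $\rho\in\Omega$ and all $a$. Suppose that $\alpha<1$, or that $\sum_i\mathbf P(S_i=1)\ge\delta n$. Then

$$
\mathbf P(t\le\imath_n\le t+L)\ge\kappa/\sqrt n\qquad\text{whenever }|t-\mathbf E\imath_n|\le K_1\sqrt n .
$$

*Proof.* We define active indices $i<n$, in terms of $B_{i-1}$ and $B_{i+1}$. At an active index, both values of $B_i$ will be possible and will give different values of $\imath(S_i,Z_i)+\imath(S_{i+1},Z_{i+1})$.

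If $\alpha<1$, call $i$ active when $B_{i+1}\ne B_{i-1}$. The two values differ by $|\imath(0,0)-\imath(1,0)|$ if $a_i=a_{i+1}$, and by $|\imath(0,1)-\imath(1,1)|$ otherwise.

If $\alpha=1$, call $i$ active when $S_i=1$ and $B_{i+1}=a_{i+1}$. The difference is $\imath(0,0)-\imath(1,0)$ if $a_i=a_{i+1}$, and $2\imath(1,1)-\imath(0,0)-\imath(1,0)$ otherwise. Both are positive. Indeed, by (6), $e^{\rho\imath(0,0)}$ is a proper average of $e^{\rho\imath(1,0)}<1$ and $e^{\rho\imath(1,1)}>1$.

The differences and the conditional probabilities of the two values are bounded below on $\Omega$. In both cases the expected number of active indices is at least $\kappa n$. Choose a parity class that contains at least half of this expectation. Let $\mathcal F$ be generated by $B_n$ and the outputs outside that class.

Given $\mathcal F$, the variable $\imath_n$ is a sum of independent bounded terms. Apply Lemma II.2 and Chebyshev's inequality to the number of active indices in the class, and to $\mathbf E[\imath_n|\mathcal F]$. With probability at least $1/2$,

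$$
\kappa n\le\operatorname{Var}(\imath_n|\mathcal F)\le Kn,\qquad|\mathbf E[\imath_n|\mathcal F]-\mathbf E\imath_n|\le K\sqrt n .
$$

On this event, the Berry–Esseen theorem gives the interval $[t,t+L]$ conditional probability at least $(\kappa L-K)/\sqrt n$, for all $L\le\sqrt n$. Take $L$ to be a large constant. ∎

Now consider any code of rate $R$, with decoding sets $\mathcal D_w$. Use the grid of points $\rho_R+\ell/\sqrt n$ in $\Omega$, where $\ell$ is an integer. The sum of the corresponding laws $Q_n$, with weights $1/(1+\ell^2)$, has total mass less than $4$. So at least half of the messages satisfy

$$
Q_n(\mathcal D_w)\le8(1+\ell^2)e^{-nR}\qquad\text{at every grid point.}
$$

Fix such a message, with codeword $a$ and error probability $\epsilon_w$. By (6), at every grid point and for all $t$ and $L>0$,

$$
\epsilon_w\ge e^{-nE_0(\rho)+\rho t}\Big[\mathbf P(t\le\imath_n\le t+L)-8(1+\ell^2)e^{t+L-nR}\Big].\tag{22}
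$$

Put $\mu(\rho)=\mathbf E\imath_n/n$. This is the average of $D(V(\cdot|s)\|Q)$ under the expected state frequencies. It is uniformly Lipschitz by Lemma II.2, and $0\le\mu(\rho)\le E_0(\rho)/\rho$ by (7). Choose $K_0$ such that $\mathbf P(|\imath_n-n\mu|\le K_0\sqrt n/2)\ge1/2$ for all words and all $\rho\in\Omega$.

Let $\rho$ be the first grid point with $\mu(\rho)\le R-K_0/\sqrt n$. It exists for large $n$, by (10). Unless it is the smallest grid point, we also have $\mu(\rho)\ge R-K/\sqrt n$.

Fix $\delta>0$ such that $[\rho_R-\delta,\rho_R+\delta]$ lies in the interior of $\Omega$ and $E_0(\rho)/\rho\ge R+\delta$ on it.

*Case $|\rho-\rho_R|>\delta$.* Use (22) with $t=n\mu-K_0\sqrt n/2$ and $L=K_0\sqrt n$. Since $\ell^2=O(n)$, the bracket is at least $1/2-o(1)$. Hence

$$
\epsilon_w\ge\exp\{-n[E_0(\rho)-\rho\mu(\rho)]-O(\sqrt n)\}.
$$

Here $E_0(\rho)-\rho\mu(\rho)\le E_{sp}(R)-\kappa$. At the smallest grid point this follows from (10). Elsewhere it follows from strict concavity. So $\epsilon_w$ exceeds the required bound.

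*Case $|\rho-\rho_R|\le\delta$.* If $\alpha=1$, then (7) gives $D(V(\cdot|0)\|Q)=E_0(\rho)/\rho\ge R+\delta$. Since $\mu\le R$, state $1$ then has expected frequency at least $\delta/(R+\delta)$. So Lemma B.1 applies for every $\alpha$.

Take $L$ from that lemma, and put $t=nR-\frac12\log n-\log(1+\ell^2)-K_2$. For a large constant $K_2$, the bracket in (22) is at least $\kappa/\sqrt n$. By Lemma II.1(b), $n[E_0(\rho)-\rho R]\le nE_{sp}(R)-\kappa'\ell^2$ for some $\kappa'>0$. Also $n^{-(\rho-\rho_R)/2}\ge e^{-|\ell|}$. Hence

$$
\epsilon_w\ge\kappa\,n^{-\frac{1+\rho_R}2}e^{-nE_{sp}(R)}\cdot\frac{e^{\kappa'\ell^2-|\ell|}}{(1+\ell^2)^{\rho_+}} .
$$

The last factor is bounded below over all integers $\ell$. Averaging over the messages proves the lower bound in (13). ∎

## Appendix C. Proof of Theorem IV.1

We need the following form of the symmetrization principle of [16].

**Lemma C.1** (Almost symmetric pairs). For a finite alphabet and $\varepsilon>0$, there is $K_\varepsilon$ with the following property. Any list of $K_\varepsilon$ words of a common length $L$ has two members whose joint type is entrywise within $\varepsilon$ of $\frac1L\sum_{i=1}^L\mu_i\times\mu_i$, for some probability laws $\mu_i$.

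*Proof.* Fix $\delta>0$ and an integer $k$. By Ramsey's theorem, a long enough list contains $2k$ words such that every pair, taken in the order of the list, has joint type within $\delta$ of one matrix $J$. Let $\mu_i$ and $\mu_i'$ be the empirical laws of the $i$th letters of the first $k$ and the last $k$ of these words.

The average over $i$ of $\mu_i(x)\mu_i'(x')$ is within $\delta$ of $J(x,x')$. The averages of $\mu_i(x)^2$ and $\mu_i'(x)^2$ are within $\delta+1/k$ of $J(x,x)$. So the average of $(\mu_i(x)-\mu_i'(x))^2$ is at most $4\delta+2/k$. By the Cauchy–Schwarz inequality, the average of $\mu_i(x)\mu_i(x')$ is within $\delta+\sqrt{4\delta+2/k}$ of $J(x,x')$. Take $\delta$ small and $k$ large. ∎

Fix $0<R<R_{cr}$. Suppose, for a contradiction, that along some sequence of lengths there are codes without feedback with error probability

$$
P_e\le e^{-nE_{sp}(R)+o(n)}.\tag{23}
$$

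After appending an unused symbol if necessary, $n=2N$ and $M=e^{nR+o(n)}$.

**Step 1: Blocks of length two.** For $1\le j\le N$, put

$$
X_j=(A_{2j-1}\oplus B_{2j-2},\ A_{2j}\oplus B_{2j-2}),\qquad Y_j=(Z_{2j-1},Z_{2j}).
$$

Then $W_n=\prod_jW^{(2)}(Y_j|X_j)$, where $W^{(2)}(y|x)=W(y_1|x_1)W(y_2|x_2\oplus y_1)$. Define $V^{(2)}$ likewise, and let $Q^{(2)}=Q\times Q$.

For a codeword $a$, let $P_a^\rho$ be the expected type of $X^N$ under $V_n(\cdot|a)$. By Lemma II.2 and the Arzelà–Ascoli theorem, the functions $\rho\mapsto P_a^\rho$ on $\Omega$ lie in a fixed set that is compact in the uniform norm. Cover this set by $n$ balls of radius $o(1)$, and keep the codewords in the most populated ball. At least $M/n$ remain. After passing to a subsequence, all their functions converge uniformly to one continuous function $P^\rho$.

Let $q^\rho$ be the output law of $P^\rho$ through $V^{(2)}$. Put

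$$
I(\rho)=\tfrac12I(P^\rho;V^{(2)}),\qquad\mathcal E(\rho)=\tfrac12D(V^{(2)}\|W^{(2)}|P^\rho).
$$

Both are continuous, and (6) gives

$$
\mathcal E(\rho)=E_0(\rho)-\rho I(\rho)-\tfrac\rho2D(q^\rho\|Q^{(2)}).\tag{24}
$$

**Step 2: The output statistics are forced.** Fix $\rho\in\Omega$ with $I(\rho)<R$. For a retained message $w$, call $(w,b)$ typical if $V_n(b|a_w)>0$ and the joint type of $(X^N,Y^N)$ is within $\varepsilon_n$ of $P^\rho V^{(2)}$. By Lemma II.2, we can choose $\varepsilon_n\to0$ so that, for every retained message, the typical outputs have $V_n$-probability at least $1/2$.

Let $H=H(V^{(2)}|P^\rho)$ be the conditional entropy. A typical $(w,b)$ satisfies

$$
V_n(b|a_w)=e^{-NH+o(n)},\qquad W_n(b|a_w)=e^{-NH-n\mathcal E(\rho)+o(n)}.\tag{25}
$$

So the number $\mathcal N$ of typical $(w,b)$ satisfies

$$
\mathcal N\ge e^{nR+NH-o(n)}.\tag{26}
$$

The outputs that occur in them have block type $q^\rho+o(1)$. There are at most $e^{nI(\rho)+NH+o(n)}=o(\mathcal N)$ such outputs. Each output is decoded to only one message, so $P_e\ge e^{-n\mathcal E(\rho)-o(n)}$. By (23),

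$$
I(\rho)<R\quad\Longrightarrow\quad\mathcal E(\rho)\ge E_{sp}(R).\tag{27}
$$

Let $O=\{\rho\in\Omega:I(\rho)<R\}$. By (10), (24) and (27), $O$ contains $\rho_+$ and does not contain $\rho_-$. At $\rho'=\inf O$, continuity gives $I(\rho')=R$ and $\mathcal E(\rho')\ge E_{sp}(R)$. Comparing (24) with (2), we obtain

$$
\rho'=\rho_R>1,\qquad q^{\rho_R}=Q^{(2)},\qquad\mathcal E(\rho_R)=E_{sp}(R).\tag{28}
$$

In particular, $O$ has points arbitrarily close to $\rho_R$.

**Step 3: A local change of the output.** Changing a block $Y_j$ from $00$ to $11$ complements the single output $B_{2j-1}$. Since there is no feedback, this leaves $X^N$ unchanged for every message. It multiplies the likelihood by $f(X_j)$, where $f(x)=W^{(2)}(11|x)/W^{(2)}(00|x)$. Explicitly,

$$
f(00)=\frac{(1-\alpha)\beta}{\alpha^2},\quad f(01)=\frac{(1-\alpha)^2}{\alpha(1-\beta)},\quad f(10)=\frac{\beta^2}{\alpha(1-\beta)},\quad f(11)=\frac{\beta(1-\alpha)}{(1-\beta)^2}.
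$$

Let $\pi^\rho$ be the law of $X$ given $Y=00$ under $P^\rho V^{(2)}$. Near $\rho_R$, define the continuous function

$$
\Gamma(\rho)=\frac{q^\rho(00)}{q^\rho(11)}\Big(\sum_x\pi^\rho(x)\sqrt{f(x)}\Big)^2 .
$$

We claim that $\Gamma(\rho_R)>1$. At $\rho=\rho_R$, put

$$
\omega(x)=\frac{V^{(2)}(11|x)/Q^{(2)}(11)}{V^{(2)}(00|x)/Q^{(2)}(00)}.
$$

By (6), $\omega^{1+\rho}=f\,Q^{(2)}(00)/Q^{(2)}(11)$. By (28),

$$
\sum_x\pi^\rho(x)\omega(x)=1,\qquad\Gamma(\rho_R)=\Big(\sum_x\pi^\rho(x)\omega(x)^{(1+\rho)/2}\Big)^2 .
$$

Since $\rho_R>1$, the claim follows from Jensen's inequality, provided that $f$ is not constant on the support of $\pi^\rho$. This support equals that of $P^\rho$.

The first output letter has law $Q$, which differs from both rows of $V$. So both values of $x_1$ occur in the support. If $\alpha<1$, then (5) gives $\max\{f(00),f(01)\}<\min\{f(10),f(11)\}$. If $\alpha=1$, then $\omega$ vanishes when $x_1=0$, while its mean is one. The claim follows.

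Choose $\Gamma_0>\Gamma_1>1$ and a neighborhood of $\rho_R$ on which $\Gamma\ge\Gamma_0$ and $q^\rho(11)$ is bounded away from zero. Fix $\rho\in O$ in this neighborhood. The constants $\varepsilon,\tau,\kappa$ below do not depend on this choice.

**Step 4: Pairs of messages.** Consider an output $b$ and its typical messages. It has $L=Nq^\rho(00)+o(n)$ blocks equal to $00$. It has at most $L'$ blocks equal to $11$, where the integer $L'=Nq^\rho(11)+o(n)$ is the same for all such $b$. For each typical message, the restriction of $X^N$ to the $00$ blocks has type $\pi^\rho+o(1)$.

Apply Lemma C.1 repeatedly to these restrictions, removing disjoint pairs of messages until fewer than $K_\varepsilon$ remain. Over all $b$, this gives at least $\mathcal N/3$ pairs, because there are only $o(\mathcal N)$ outputs.

Consider one pair, with joint type $J$. Put $J_0(x,x')=\min\{J(x,x'),J(x',x)\}$. Lemma C.1 and convexity of the square give

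$$
\Sigma:=\sum_{x,x'}J_0(x,x')\sqrt{f(x)f(x')}\ge\Big(\sum_x\pi^\rho(x)\sqrt{f(x)}\Big)^2-K\varepsilon-o(1).
$$

Thus $L\Sigma\ge\Gamma_1L'$, if $\varepsilon$ is small and $n$ is large.

Let $f_*=\max f$. Choose $\tau>0$ so small that

$$
\frac{(1-\tau f_*)\Gamma_1}{1+\tau\Gamma_1}>1.\tag{29}
$$

Call a set $T$ of $00$ blocks admissible for the pair if, for each $(x,x')$, it contains exactly

$$
t_{xx'}=\big\lfloor\tau LJ_0(x,x')\sqrt{f(x)f(x')}\big\rfloor
$$

blocks at which the two words have letters $(x,x')$. Its size is $t=\sum t_{xx'}\ge\tau\Gamma_1L'-16$. Let $b^T$ be obtained from $b$ by changing the blocks in $T$ to $11$.

Since $t_{xx'}=t_{x'x}$, this change multiplies both likelihoods by the same factor

$$
\Pi=\prod_{x,x'}(f(x)f(x'))^{t_{xx'}/2},
$$

where terms with $t_{xx'}=0$ are omitted. Use $\binom uv\ge(u-v)^v/v!$, the bound $t_{xx'}\le\tau f_*LJ_0(x,x')$, and Stirling's formula. They give

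$$
\Pi\cdot\#\{\text{admissible }T\}\ge\prod_{x,x'}\frac{\big((1-\tau f_*)t_{xx'}/\tau\big)^{t_{xx'}}}{t_{xx'}!}\ge\Big(\frac{e(1-\tau f_*)}\tau\Big)^te^{-O(\log n)}.
$$

Also $\binom{L'+t}t\le(e(L'+t)/t)^t$. By (29), there is $\kappa>0$ such that for all large $n$,

$$
\frac{\Pi\cdot\#\{\text{admissible }T\}}{N\binom{L'+t}t}\ge\Big(\frac{(1-\tau f_*)\,t}{\tau(L'+t)}\Big)^te^{-O(\log n)}\ge e^{\kappa n}.\tag{30}
$$

**Step 5: Counting errors.** Take an output $b$, one of its pairs, and an admissible $T$. At least one message $w$ of the pair differs from the decoder's decision at $b^T$. Assign to the error event $(w,b^T)$ the charge

$$
\frac{W_n(b^T|a_w)}{N\binom{L'+|T|}{|T|}} .
$$

An error event $(w,b')$ receives total charge at most $W_n(b'|a_w)$. Indeed, there are at most $N$ possible sizes $t$. For each size, $T$ is a subset of the at most $L'+t$ blocks of $b'$ that equal $11$. The set $T$ determines $b$. Then $(w,b)$ determines the pair, because the pairs at $b$ are disjoint.

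Summing the charges and using (25), (26) and (30), we obtain

$$
P_e\ge\frac1M\cdot\frac{\mathcal N}3\cdot e^{-NH-n\mathcal E(\rho)+\kappa n-o(n)}\ge e^{-n(\mathcal E(\rho)-\kappa)-o(n)}.
$$

By (28), we can choose $\rho\in O$ so close to $\rho_R$ that $\mathcal E(\rho)-\kappa<E_{sp}(R)$. This contradicts (23). No sequence of lengths satisfies (23), and therefore $E^{noFB}(R)<E_{sp}(R)$. ∎

## Appendix D. Proof of Lemma IV.1

After a given output history, sort the messages by likelihood. Let $v_1\ge\dots\ge v_M$ be their likelihoods raised to the power $1/(1+\rho)$, and put $T=\sum_{w\ge2}v_w$. The maximum likelihood error probability is $\frac1M\sum_{z^n}\sum_{w\ge2}v_w^{1+\rho}$.

We use a potential $\Phi\ge\sum_{w\ge2}v_w^{1+\rho}$ whose initial value is at most $M(M-1)^\rho$. With feedback, the encoder can assign any state $s_w$ to each message. It suffices to find, after each history, an assignment for which the potentials after $z=0$ and $z=1$ satisfy

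$$
\Phi_0+\Phi_1\le\sum_zh(z)^{1+\rho}\,\Phi=e^{-E_0(\rho)}\Phi.\tag{31}
$$

Both potentials below vanish when $T=0$, and then remain zero. So assume $T>0$.

**The case $\alpha=1$.** Take $\Phi=T^{1+\rho}$. Let $k$ be the least index with $v_2+\dots+v_k\ge p(1)T$. Assign state $1$ to the messages $2,\dots,k$, and state $0$ to the others.

After $z=0$, the new value of $T$ is at most $h(0)T$. After $z=1$, only the messages $2,\dots,k$ survive. Since $v_3+\dots+v_k\le v_2+\dots+v_{k-1}\le p(1)T$, the new value is at most $h(1)T$. This proves (31) for every $\rho$.

**The general case.** Let $1<\rho\le2$. Take

$$
\Phi=T^{\rho-1}U,\qquad U=\sum_{w\ne w'}v_wv_{w'} .
$$

Then $\Phi\ge T^{\rho-1}\sum_{w\ge2}v_w^2\ge\sum_{w\ge2}v_w^{1+\rho}$, as required.

Group the messages into pairs $(2k-1,2k)$, adding one of weight zero if necessary. Put $G=\sum_kv_{2k-1}v_{2k}$. The ordering gives

$$
\sum_{w\ge2}v_w^2\le\min\{2G,\ v_2T\}.\tag{32}
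$$

Choose the states at random with marginal law $p$, independently across pairs. Fix a state of least probability, and couple each pair so that its two messages never both receive that state.

For a fixed $z$, the variables $\xi_w=W(z|s_w)^{1/(1+\rho)}$ lie in $[0,1]$ and have mean $h=h(z)$. Within a pair their covariance is $-c_z$, where

$$
c_z=\big(\min_sp(s)\big)^2\Big(W(z|0)^{\frac1{1+\rho}}-W(z|1)^{\frac1{1+\rho}}\Big)^2>0 .
$$

The new value of $U$ is $U'=\sum_{w\ne w'}v_wv_{w'}\xi_w\xi_{w'}$, with mean $h^2U-2c_zG$. The new value of $T$ is at most $T'=\sum_{w\ge2}v_w\xi_w$. Bounding the concave function $x^{\rho-1}$ by its tangent at $hT$ gives

$$
\mathbf E\Phi_z\le(hT)^{\rho-1}\Big[h^2U-2c_zG+\frac{\rho-1}{hT}\operatorname{Cov}(T',U')\Big].
$$

The variable $\xi_w$ is independent of every term of $U'$ that involves neither $w$ nor its partner. Bounding each remaining covariance by one, and using (32), we get

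$$
\operatorname{Cov}(T',U')\le4(v_1+T)\sum_{w\ge2}v_w^2+2v_1v_2T\le14\,TG .
$$

Thus $\mathbf E\Phi_z\le h(z)^{1+\rho}\Phi$ whenever $7(\rho-1)\le c_zh(z)$. By continuity, this holds for both $z$ on some interval $(1,\rho_1)$. Some realization of the states then satisfies (31). ∎
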